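\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Exact Stability Region of Cognitive Cooperation with an Energy Harvesting Secondary User and Unlimited Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted channel shared by a primary user (PU) and an energy harvesting secondary user (SU) that can relay for it. The SU pays one energy packet for every decoding attempt and every transmission, so three data queues interact with an energy queue. El Shafie, Khattab, El-Keyi and Nafie gave inner and outer bounds on the stability region of this system. Under their assumptions (Bernoulli arrivals, independent outages, perfect sensing, and unlimited buffers and battery), we determine the region exactly. Over all causal policies it is described by two strict linear inequalities, and it is achieved by an admission probability given in closed form. We also determine, up to its boundary curve, the region of every fixed admission probability under any work-conserving scheduling rule. When energy is scarce, this second region depends on a stationary probability of a random walk in the quarter plane, which we compute by solving a Riemann--Hilbert problem. It follows that the earlier outer bound can be loose by an arbitrarily large factor. The earlier inner bound is tight after optimization, although it can contain unstable points for a fixed admission probability.
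\end{abstract}

\section{Introduction}

A secondary user (SU) that relays the packets of a primary user (PU) can shorten the primary busy periods and so gain slots for its own traffic \cite{simeone,sadek}. If the SU lives on harvested energy, this help has a price, because energy spent on decoding and forwarding is no longer available for secondary packets. The stability region shows how far the trade of energy for time can be taken.

El Shafie {\it et al.} \cite{source} formulated this problem for an SU that attempts to decode a primary packet with an admission probability $f$ and chooses between its two data queues with a probability $\beta$. They obtained inner and outer bounds from hypothetical systems in which joint probabilities of queue states are replaced by products of marginals.

Several later articles treat related models. The authors of \cite{mpr} add multipacket reception and bound the secondary throughput through three approximating systems. Amer {\it et al.} \cite{amer} let both users harvest energy and derive an inner bound from dominant systems; they observe that some of the resulting rates do not depend on the scheduling probability. Abd-Elmagid {\it et al.} \cite{finite} study a finite battery and a finite relay buffer, numerically and through linear programs for simplified systems. In these three works decoding does not draw on the energy queue. Pappas {\it et al.} \cite{pappas} find the closure of the stability region of an energy harvesting source and relay under random access, and partial relaying is studied in \cite{kashef}.

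Optimal cooperation under an average power constraint, with no battery, is studied in \cite{urgaonkar,chatz}. It is also well known that an unlimited battery can imitate such a constraint if the node spends slightly less than it harvests \cite{sharma}. Our optimal choice of $f$ uses this idea. The idea does not apply to values of $f$ for which the battery keeps running empty.

For those values we use saturated systems \cite{rao,szp}. As in Szpankowski's treatment of ALOHA \cite{szp}, the stability condition involves the stationary law of a smaller system. We compute the required probability by the boundary value method of \cite{fi,fim}, which has been applied to ALOHA in \cite{nain} and to relay networks in \cite{dimitriou}.

To our knowledge, the stability region of the model in \cite{source} has not been determined before. We make the following contributions for that model.
\begin{itemize}
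\item We find the region over all causal policies, including the status of its boundary, and an optimal admission probability (Theorem~\ref{th:all}). This probability does not depend on the primary arrival rate.
\item We find the region of each fixed $f$, except for the status of points on one boundary curve (Theorem~\ref{th:fixed}). The answer is the same for all work-conserving scheduling rules. Inside the region the data queues have exponential tails, whether or not the energy queue is stable.
\item We evaluate the one stationary probability that appears in Theorem~\ref{th:fixed}, in terms of integrals involving the conformal map of an explicit domain (Theorem~\ref{th:rate}).
\item We show that the optimized inner bound of \cite{source} is tight and that its outer bound is not (Corollary~\ref{cor}). We also show by example that the decoupling step of \cite{source} is not valid for a fixed $f$.
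\end{itemize}

Section~\ref{model} describes the model, and Section~\ref{analysis} contains the analysis. Numerical examples follow in Section~\ref{numerical}, and Section~\ref{conc} concludes.

\section{System Model}\label{model}

We use the model of \cite{source} and write $\bar x=1-x$. The nodes are the primary source and destination (ps, pd) and the secondary source and destination (ss, sd). Link $j\to k$ is in outage with probability $P_{j,k}$, independently across links and slots. The transmitters do not know the current channel states, and sensing and feedback are error-free.

The PU has a queue $Q_{\rm p}$. The SU has a queue $Q_{\rm s}$ for its own packets, a relaying queue $Q_{\rm ps}$ and an energy queue $Q_{\rm e}$. All four have unlimited capacity and start from an arbitrary deterministic state. Arrivals to $Q_{\rm p}$, $Q_{\rm s}$ and $Q_{\rm e}$ are independent Bernoulli processes with rates $\lambda_{\rm p}$, $\lambda_{\rm s}$ and $\lambda_{\rm e}$. Within a slot, departures precede arrivals.

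Table~\ref{symbols} lists our abbreviations. To exclude degenerate cases we assume $\lambda_{\rm p},\lambda_{\rm s}\in[0,1)$, $\lambda_{\rm e}\in(0,1]$ and $c,r,s>0$. Medium access works as follows.
\begin{itemize}
\item The PU transmits whenever $Q_{\rm p}>0$. Its destination receives the packet with probability $a$.
\item In such a slot the SU may \emph{listen}, at the cost of one energy packet. If it decodes a packet that the destination missed, which happens with probability $c$, the packet moves from $Q_{\rm p}$ to $Q_{\rm ps}$.
\item When $Q_{\rm p}=0$, the SU may transmit from $Q_{\rm ps}$ or $Q_{\rm s}$, at the cost of one energy packet. The success probabilities are $r$ and $s$, respectively.
\end{itemize}

\begin{table}[t]
\centering
\caption{List of symbols.}\label{symbols}
\begin{tabular}{|l|l|}
\hline
$p=\lambda_{\rm p}$, $h=\lambda_{\rm e}$ & Primary arrival rate and harvesting rate\\
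$a=\overline P_{\rm ps,pd}$ & Primary service probability without help\\
$c=P_{\rm ps,pd}\overline P_{\rm ps,ss}$, $b=a+c$ & Gain from listening, and service probability with help\\
$r=\overline P_{\rm ss,pd}$, $s=\overline P_{\rm ss,sd}$ & Success probabilities of the SU\\
$\sigma=\lambda_{\rm s}/s$ & Transmissions per slot needed by secondary traffic\\
$k=c/r$ & Mean number of relay transmissions caused by listening once\\
$\mu=a+cf$, $\rho_f=p/\mu$ & Primary service rate and load if energy never runs out\\
$h_f=1-\bar f\rho_f$ & Energy used per slot by a backlogged SU in that case\\
\hline
\end{tabular}
\end{table}

A \emph{causal policy} makes the decisions of the SU, possibly at random, from the whole past and the current lengths of all queues. An \emph{$f$-policy} is a causal policy with two properties. First, it listens with probability $f$, independently of the past, whenever $Q_{\rm p}>0$ and $Q_{\rm e}>0$. Second, it is work conserving: it transmits whenever $Q_{\rm p}=0$, $Q_{\rm e}>0$ and it holds a data packet. The choice between $Q_{\rm s}$ and $Q_{\rm ps}$ is arbitrary. The protocol of \cite{source} is an $f$-policy for every $\beta$.

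\section{Stability Analysis of the System}\label{analysis}

\emph{Definition:} The system is stable if
\[
\lim_{x\to\infty}\ \liminf_{t\to\infty}\ \Pr\{Q_j^t<x\}=1,\qquad j\in\{{\rm p,s,ps}\}.
\]
This is the definition of \cite{source}, with a lower limit so that convergence in $t$ is not presupposed. The energy queue need not be stable. We call a nonnegative process $Y_t$ \emph{light} if $\sup_t\Pr\{Y_t>x\}\le Ce^{-\gamma x}$ for some $C,\gamma>0$ and all $x$. Light queues are stable.

Write $Q_t=Q_{\rm p}^t$ and $E_t=Q_{\rm e}^t$, and merge the two secondary data queues into the workload
\[
W_t=Q_{\rm ps}^t/r+Q_{\rm s}^t/s .
\]
A transmission lowers $W$ by one on average, whichever queue is served. Let $I_t$, $L_t$ and $T_t$ indicate that in slot $t$ the PU is idle, the SU listens, and the SU transmits. Thus $T_t\le I_t$. Given the past and the decision in slot $t$, the mean increments of $Q$, $E$ and $W$ are
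\begin{equation}\label{drift}
D_Q=p-a(1-I_t)-cL_t,\qquad D_E=h-L_t-T_t,\qquad D_W=\sigma+kL_t-T_t .
\end{equation}
Each process differs from the sum of its drifts by a martingale with bounded increments.

\subsection{Outer bound on the stability region}

Let $\kappa=c\,(r-a)^+/(r+c)$ and define
\begin{equation}\label{region}
\Lambda=\big\{(\lambda_{\rm p},\lambda_{\rm s}):\ \sigma<h,\quad p<a(1-\sigma)+\kappa(h-\sigma)\big\}.
\end{equation}

\begin{proposition}\label{outer}
If $(\lambda_{\rm p},\lambda_{\rm s})\notin\Lambda$, the system is unstable under every causal policy.
\end{proposition}

\begin{proof}
We first record a general fact. Let $V_t$ be a submartingale with bounded increments whose conditional variances are at least $v>0$, and let $M_t$ be its martingale part. Then $\mathbb EM_t^2\ge vt$, and $\mathbb EM_t^4=O(t^2)$ by Azuma's inequality. By H\"older's inequality, $\mathbb EM_t^+=\frac12\mathbb E|M_t|$ is of order $\sqrt t$. The Paley--Zygmund inequality then gives a $\delta>0$ such that
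\begin{equation}\label{spread}
\Pr\{V_t\ge V_0+\delta\sqrt t\}\ge\delta\qquad\text{for all }t\ge1 .
\end{equation}

Since $\kappa(1+k)=(c-ak)^+$, the drifts (\ref{drift}) satisfy
\begin{align}
D_W-D_E&=\sigma-h+(1+k)L_t,\label{dual1}\\
D_Q+(a+\kappa)D_W-\kappa D_E&=p-a(1-\sigma)-\kappa(h-\sigma)+a(I_t-T_t)+(ak-c)^+L_t.\label{dual2}
\end{align}
If $\sigma\ge h$, then $V=W-E$ is a submartingale, and the secondary arrivals give $v=\lambda_{\rm s}\bar\lambda_{\rm s}/s^2>0$. If $\sigma<h$ and the second inequality in (\ref{region}) fails, then $p>0$, because $a+\kappa>0$. In that case $V=Q+(a+\kappa)W-\kappa E$ is a submartingale with $v=p\bar p$. In both cases $V$ is at most a constant multiple of the total data backlog, so (\ref{spread}) excludes stability.
\end{proof}

\subsection{Stability region for a fixed admission probability}

Fix $f\in[0,1]$ with $\mu>0$. In the \emph{saturated system} the SU always has a packet to send, so $(Q_t,E_t)$ is a Markov chain. Under any $f$-policy, $(Q_t,E_t)$ moves as this chain for as long as $W_t>0$. The condition for the primary queue will be
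\begin{equation}\label{primary}
p<a+c\min\{f,h\}.
\end{equation}

We study the system over windows $[u,u+n]$. A random quantity attached to the subintervals of a window is called \emph{negligible}, and is written $o(n)$, if for each $\epsilon>0$ there are $C,\gamma>0$ with the following property. For all $u$ and $n$, the probability that its absolute value exceeds $\epsilon n$ on some subinterval is at most $Ce^{-\gamma n}$. Because all subintervals are covered at once, their endpoints may be chosen at random. By Azuma's inequality and a union bound, the change over a subinterval of a martingale with bounded increments is negligible. So is the maximum of a light process over the window.

A window is a \emph{$Y$-excursion} if $Y_u\le Y_0$ and $Y_t>0$ for $u<t\le u+n$.

\begin{lemma}\label{exc}
Let $Y_t\ge0$ have bounded increments and a deterministic initial value. Suppose that for some $\delta>0$ we have $Y_{u+n}-Y_u\le-\delta n+o(n)$ on $Y$-excursions. Then $Y$ is light.
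\end{lemma}

\begin{proof}
On an excursion $Y_{u+n}-Y_u\ge-Y_0$. Hence a given window of length $n$ is an excursion with probability at most $Ce^{-\gamma n}$. Suppose $Y_t>x$, and let $u$ be the last zero of $Y$ before $t$, or $u=0$ if there is none. Then $[u,t]$ is an excursion of length at least $(x-Y_0)/M$, where $M$ bounds the increments. Summing over the possible lengths proves the lemma.
\end{proof}

Put $J_t=I_t-T_t$ and $Z_t=f\,\mathbf 1\{Q_t>0,E_t=0\}$. These measure unused idle slots and missed chances to listen. If $W_t>0$, or if the system is saturated, then $J_t=\mathbf 1\{Q_t=E_t=0\}$. For a subinterval of $m$ slots, $I,L,T,J,Z$ denote sums over its slots, and $\Delta$ denotes the change between its endpoints. Let
\[
w=\sigma-(1-\rho_f-kf\rho_f).
\]

\begin{lemma}\label{balance}
Assume (\ref{primary}). Under any $f$-policy, $Q$ is light, and on every subinterval
\begin{align}
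\Delta E&=(h-h_f)m+\frac b\mu Z+J+o(n),\label{bE}\\
\Delta W&=wm+\frac{c-ak}{\mu}Z+J+o(n),\label{bW}\\
bL&=(p-a\bar h)m+a(J-\Delta E)+o(n).\label{bL}
\end{align}
All these statements except (\ref{bW}) also hold in the saturated system.
\end{lemma}

\begin{proof}
The listening rule gives
\begin{equation}\label{listen}
L=f(m-I)-Z+o(n).
\end{equation}
On a $Q$-excursion, $I$ and $T$ are at most one. Split the window at the last zero of $E$, or at $u$ if there is none. On the first part $\Delta E\le0$, so $L\ge hm+o(n)$ by (\ref{drift}). On the second part $Z\le1$, so $L=fm+o(n)$. Over the whole window, therefore,
\[
\Delta Q\le(p-a-c\min\{f,h\})n+o(n),
\]
and $Q$ is light by Lemma~\ref{exc}.

It follows that $pm-a(m-I)-cL=o(n)$ on every subinterval of every window. Solving this together with (\ref{listen}) gives
\[
I=(1-\rho_f)m-\frac c\mu Z+o(n),\qquad L=f\rho_fm-\frac a\mu Z+o(n).
\]
Substituting these and $T=I-J$ into (\ref{drift}) yields (\ref{bE}) and (\ref{bW}). For (\ref{bL}), substitute $I=J+hm-L-\Delta E+o(n)$ into $pm-a(m-I)-cL=o(n)$.
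\end{proof}

\begin{lemma}\label{sat}
Assume (\ref{primary}) and $h<h_f$. The saturated chain reaches $(0,0)$ almost surely from every state and has a unique stationary law. Under this law let
\[
\pi_0=\Pr\{Q=E=0\},\qquad\rho=\Pr\{Q>0\},\qquad\ell_f=f\Pr\{Q>0,E>0\}.
\]
Then $\pi_0>0$, the SU transmits at rate $h-\ell_f$, and
\begin{equation}\label{stat}
a\rho+c\ell_f=p,\qquad b\ell_f=p-a\bar h+a\pi_0,\qquad\ell_f\le f\rho_f .
\end{equation}
\end{lemma}

\begin{proof}
On an $E$-excursion $Z,J\le1$, so (\ref{bE}) and Lemma~\ref{exc} show that $E$ is light. The chain is therefore tight from every initial state. The state $(0,0)$ is accessible from every state: $Q$ can empty during a run without primary arrivals because $\mu,h>0$, and $E$ can then drain because $h<h_f\le1$. Tightness and accessibility give the first assertions and $\pi_0>0$.

In stationarity $D_Q$ and $D_E$ have mean zero. This gives $a\rho+c\ell_f=p$ and $1-\rho-\pi_0=h-\ell_f$, and eliminating $\rho$ gives the second relation. Finally, $\ell_f\le f\rho$ implies $\mu\ell_f\le f(a\rho+c\ell_f)=fp$.
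\end{proof}

\begin{theorem}\label{th:fixed}
Consider any $f$-policy with $a+cf>0$. If (\ref{primary}) fails, the system is unstable. If (\ref{primary}) holds, define
\begin{equation}\label{threshold}
\sigma_f=\begin{cases}1-\rho_f-kf\rho_f,&h\ge h_f,\\ h-(1+k)\ell_f,&h<h_f.\end{cases}
\end{equation}
If $\lambda_{\rm s}<s\sigma_f$, all three data queues are light. If $\lambda_{\rm s}>s\sigma_f$, the system is unstable.
\end{theorem}

\begin{proof}
If (\ref{primary}) fails, then $p>0$. By (\ref{drift}), $Q$ is a submartingale when $f\le h$, and $Q-cE$ is one when $f>h$. Instability follows from (\ref{spread}). Assume (\ref{primary}) from now on. Since $Q$ is light, only $W$ needs attention.

\emph{Case 1: $h\ge h_f$.} Here $w=\sigma-\sigma_f$. Split any window at the last zero of $E$, or at $u$ if there is none. On the first part $\Delta E\le0$, so (\ref{bE}) gives $Z+J=o(n)$. On the second part $Z\le1$, and also $J\le1$ if the window is a $W$-excursion. By (\ref{bW}), $\Delta W\ge wn+o(n)$ on every window, and $\Delta W=wn+o(n)$ on $W$-excursions. Thus $W$ grows linearly if $w>0$, and it is light if $w<0$.

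\emph{Case 2: $h<h_f$ and $\sigma<\sigma_f$.} Let $d=h_f-h>0$. We use three facts.

(i) If $E$ and $W$ are positive in all slots of a subinterval except possibly the first, then $Z,J\le1$. Hence $\Delta E=-dm+o(n)$ and $\Delta W=wm+o(n)$.

(ii) If $W$ is positive in all slots of a subinterval except possibly the first, and $E=0$ at both endpoints, then
\[
\Delta W\le(\sigma-\sigma_f)m+o(n).
\]
Indeed, apart from the first slot, $J$ counts visits of the saturated chain to $(0,0)$. Having $j+1$ visits requires the sum of $j$ independent return times, each of mean $1/\pi_0$, to be at most $m$. If $j\ge\pi_0m+\epsilon n$, then $m/j\le1/(\pi_0+\epsilon)$ and $j\ge\epsilon n$. The Chernoff bound for the lower tail of a sum of nonnegative variables makes this event exponentially unlikely in $n$, whatever the starting state. A union bound over subintervals gives $J\le\pi_0m+o(n)$. Now (\ref{bL}) and (\ref{stat}) give $L\le\ell_fm+o(n)$, and the claim follows from (\ref{dual1}) with $\Delta E=0$.

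(iii) If $w\ge0$, then $E$ is light. To see this, take an $E$-excursion, on which $Z\le1$. Split it at the last zero of $W$, or at $u$ if there is none. On the first part $\Delta W\le0$, so $J=o(n)$ by (\ref{bW}). On the second part $J\le1$. Hence $\Delta E=-dn+o(n)$ over the window, and Lemma~\ref{exc} applies.

Now split a $W$-excursion at the first and last zeros of $E$ into parts of lengths $m_1,m_2,m_3$. If $E$ has no zero, take $m_1=n$. On the third part $\Delta E\ge0$, so $m_3=o(n)$ by (i). By (i) and (ii),
\[
\Delta W\le wm_1+(\sigma-\sigma_f)m_2+o(n).
\]
If $w<0$, the right side is at most $\max\{w,\sigma-\sigma_f\}\,n+o(n)$. If $w\ge0$, then (i) and (iii) give $dm_1\le E_u+o(n)=o(n)$, so the right side is $(\sigma-\sigma_f)n+o(n)$. In both cases $W$ is light by Lemma~\ref{exc}.

\emph{Case 3: $h<h_f$ and $\sigma>\sigma_f$.} If $fp=0$, then $\ell_f=0$ and $\sigma>h$, so Proposition~\ref{outer} applies. Let $fp>0$ and $\delta=(\sigma-\sigma_f)/3$. Start the saturated chain from a fixed state. By the ergodic theorem, the time average of $\sigma+kL_t-T_t$ tends to $3\delta$. So for a large constant $C$, with probability at least $3/4$, the partial sums exceed $2\delta t-C$ for all $t$. By Azuma's inequality we can choose $C$, independently of the initial workload and the scheduling rule, so that with probability at least $3/4$ the martingale part of $W$ exceeds $-\delta t-C$ for all $t$. Hence, if the initial workload exceeds $2C$, then with probability at least $1/2$ the workload never vanishes and grows linearly.

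It remains to reach such a state. Suppose that a primary packet and an energy packet arrive in each of the first $n$ slots, and that from the second slot on the SU listens and takes over the primary packet. This event has positive probability. On it, $(Q,E)$ is constant after the first slot while $Q_{\rm ps}$ grows by $n-1$. Taking $n$ large completes the proof.
\end{proof}

\subsection{Inner bound on the stability region}

We now choose $f$ so that Theorem~\ref{th:fixed} meets Proposition~\ref{outer}.

\begin{theorem}\label{th:all}
Some causal policy stabilizes the system if and only if $(\lambda_{\rm p},\lambda_{\rm s})\in\Lambda$, that is,
\[
\frac{\lambda_{\rm s}}s<\lambda_{\rm e}\qquad\text{and}\qquad
\lambda_{\rm p}<a\Big(1-\frac{\lambda_{\rm s}}s\Big)+\frac{c\,(r-a)^+}{r+c}\Big(\lambda_{\rm e}-\frac{\lambda_{\rm s}}s\Big).
\]
In that case all data queues are light under every $f^*$-policy, where
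\begin{equation}\label{fstar}
f^*=\frac{h-\sigma}{1-\sigma+k\bar h}\quad\text{if }r>a,\qquad f^*=0\quad\text{if }r\le a .
\end{equation}
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{outer}. Take a point of $\Lambda$ and $f=f^*$. We claim that
\begin{equation}\label{slack}
\sigma+\rho_f+kf\rho_f<1,\qquad\sigma+(1+k)f\rho_f<h .
\end{equation}
For $r\le a$ these are the inequalities defining $\Lambda$. For $r>a$, put
\[
\ell^*=\frac{h-\sigma}{1+k},\qquad\rho^*=\bar h+\ell^*=1-\sigma-k\ell^* .
\]
Then $f^*=\ell^*/\rho^*\in(0,1]$, and both relations in (\ref{slack}) become equalities when $\rho_f$ is replaced by $\rho^*$. Moreover,
\begin{equation}\label{rhostar}
\mu\rho^*=a\rho^*+c\ell^*=a(1-\sigma)+\kappa(h-\sigma).
\end{equation}
The right side exceeds $p$, so $\rho_f<\rho^*$, which proves (\ref{slack}).

By (\ref{slack}), $p<\mu$ and $p=a\rho_f+cf\rho_f<a+ch$, so (\ref{primary}) holds. Since $\ell_f\le f\rho_f$, (\ref{slack}) also gives $\sigma<\sigma_f$ in both cases of (\ref{threshold}). Theorem~\ref{th:fixed} applies.
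\end{proof}

Cooperation therefore enlarges the region exactly when $r>a$. This is the familiar condition that the relay have the better link (see, e.g., \cite{finite}), and the cost of decoding does not change it.

We next compare with \cite{source}. In our notation, after optimization over $\beta$, its inner bound on $\sigma$ for a given $f$ is
\begin{equation}\label{old}
\sigma^{(i)}_f=\theta(1-\rho')-kf\theta'\rho',
\end{equation}
where $\theta=\min\{h/h_f,1\}$, $\theta'=\min\{h/(f\rho_f),1\}$ and $\rho'=p/(a+cf\theta)$. It requires $\rho'\le1$ and $\sigma_f^{(i)}\ge0$. Its outer bound is the maximum of $\theta'(1-\rho_f)$ over a feasible set of $f$, which includes $f=0$ when $p<a$. Here $h/0=\infty$.

\begin{corollary}\label{cor}
For $0<p<a+\kappa h$, the optimized inner bound $\max_f\sigma_f^{(i)}$ equals the exact threshold
\[
\sigma^*=\min\Big\{h,\ \frac{a+\kappa h-p}{a+\kappa}\Big\}.
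\]
For $p<a$, the ratio of the outer bound to $\sigma^*$ is at least $(1-p/a)/h$, which is unbounded as $h\to0$.
\end{corollary}

\begin{proof}
In the affine expressions (\ref{drift}), put $\sigma=\sigma_f^{(i)}$, $I_t=1-\rho'$, $L_t=f\theta\rho'$ and $T_t=\theta(1-\rho')$. Since $\rho'\ge\rho_f$ and $\theta'\ge\theta$, we obtain $D_Q=0$, $D_W\le0$ and $D_E\ge h-\theta h_f\ge0$. The identities (\ref{dual1}) and (\ref{dual2}) then give $\sigma_f^{(i)}\le\sigma^*$.

If $r\le a$ or $p\le a\bar h$, then $\sigma_0^{(i)}=\min\{h,1-p/a\}=\sigma^*$. Otherwise take $f$ from (\ref{fstar}) with $\sigma=\sigma^*$. By (\ref{rhostar}), $\rho_f=\rho^*$. Hence $h_f=h$, $\theta=\theta'=1$ and $\sigma_f^{(i)}=1-\rho^*-k\ell^*=\sigma^*$.

For the last claim, take $f=0$ in the outer bound and use $\sigma^*\le h$.
\end{proof}

\subsection{Listening rate of the saturated system}

It remains to compute $\ell_f$ under (\ref{primary}) and $h<h_f$. Three cases are elementary:
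\begin{equation}\label{easy}
\ell_f=0\ \text{ if }fp=0,\qquad\ell_f=\frac pc\ \text{ if }a=0,\qquad\ell_1=\frac{ph}{a+ch}.
\end{equation}
The first two follow from (\ref{stat}). For $f=1$, the stationary $E_t$ is the energy arrival of the previous slot, which is independent of $Q_t$. Thus $\ell_1=h\rho$, and (\ref{stat}) gives the third.

Assume now that $a,p>0$, $0<f<1$ and $f\ne h$. We follow the method of \cite{fi,fim} and prove the properties of the kernel that we need. Define
\begin{gather*}
A(x)=\bar p+px,\qquad H(y)=\bar h+hy,\qquad d_0(x)=a+\bar ax,\qquad d_1(x)=b+\bar bx,\\
N=\bar fyd_0+fd_1,\qquad K=xy-AHN,\qquad N_1=AH-y,\qquad N_2=d_1-yd_0 .
\end{gather*}

\subsubsection{Functional equation}
Let $G(x,y)$ be the stationary generating function of $(Q,E)$ after departures and before arrivals. The generating function at the start of a slot is then $AHG$. Put
\[
g(y)=\bar p\,G(0,y),\qquad U(x)=\sum_{j\ge1}\Pr\{Q=j,E=0\}x^{j-1}.
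\]
Thus $g(0)=\pi_0/\bar h$ and $g(1)=1-\rho$. Separating the four cases according to which queues are empty gives
\[
xyG=(AHG-Hg-xU)N+xyUd_0+x(Hg-\pi_0)+xy\pi_0 .
\]
After multiplication by $A$, this becomes
\[
K\,(AG-g)=x\big[gN_1-A\big(fUN_2+\pi_0(1-y)\big)\big].
\]
The power series $AG-g$ is divisible by $x$. Hence
\begin{equation}\label{fe}
g(y)N_1=A\big(fU(x)N_2+\pi_0(1-y)\big)\qquad\text{if }K(x,y)=0,\ |x|\le1,\ |y|\le1 .
\end{equation}

\subsubsection{The contour}
For $x\ge0$, the equation $K=0$ reads $y^2-2R\psi y+R^2=0$, where
\[
R(x)=\sqrt{\frac{f\bar h\,d_1}{\bar fh\,d_0}},\qquad
\psi(x)=\frac{x/A-\bar f\bar h\,d_0-fh\,d_1}{2\sqrt{f\bar fh\bar h\,d_0d_1}} .
\]
We have $R'<0$, since $(d_1/d_0)'=-c/d_0^2$. At $x=1$ the roots are $1$ and
\[
y_1=R(1)^2=\frac{f\bar h}{\bar fh}\ne1 .
\]
The inequality of arithmetic and geometric means gives $\psi(0)\le-1$, $\psi(1)>1$ and $\limsup_{x\to\infty}\psi(x)\le-1$. So for $0<\tau<1$, each of the values $\pm\tau$ is taken in $(0,1)$ and in $(1,\infty)$. The equation $\psi^2=\tau^2$ is a nontrivial polynomial equation of degree at most four, so each value is taken exactly once in $(0,1)$. It follows that $\{x\in[0,1]:|\psi(x)|<1\}$ is a single interval $(x_1,x_2)$ with $x_2<1$. Moreover, $\psi\le-1$ on $[0,x_1]$ and $\psi\ge1$ on $[x_2,1]$. Define
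\[
\mathcal L=\Big\{R(x)\big(\psi(x)\pm i\sqrt{1-\psi(x)^2}\big):\ x_1\le x\le x_2\Big\}.
\]
Since $R$ is strictly monotone, $\mathcal L$ is a Jordan curve, and each $y\in\mathcal L$ determines its parameter $x(y)$. The curve is symmetric about the real axis, surrounds $0$, and meets the real axis only at $-R(x_1)$ and $R_2=R(x_2)$. Let $\mathcal D$ be its interior. The point
\[
y_0=\min\{1,y_1\}
\]
lies in $\mathcal D$, because $0<y_0<R(1)<R_2$. On $\mathcal L$ define
\[
S(y)=\frac{N_1}{AN_2}=\frac{H(y)-y/A(x)}{d_1(x)-yd_0(x)},\qquad x=x(y).
\]

\begin{lemma}\label{kernel}
(a) The only solution of $K=N_1=0$ with $|x|\le1$ and $y\ne0$ is $(1,1)$.

(b) On $\mathcal L$, the function $S$ is finite and takes no value in $(-\infty,0]$.

(c) The curve $\mathcal L$ is analytic. The function $g$ extends analytically to $\mathcal D$ and continuously to $\mathcal L$, and (\ref{fe}) holds at $(x(y),y)$ for every $y\in\mathcal L$.
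\end{lemma}

\begin{proof}
(a) The equations give $x=N$ and $y(1-hA)=\bar hA$. So $x$ is a root of
\[
(x-fd_1)(1-hA)-\bar f\bar hAd_0 .
\]
This concave quadratic vanishes at $1$, where its slope is $\mu(h_f-h)>0$. Its other root therefore exceeds $1$. Finally, $x=1$ forces $y=1$.

(b) For $\im y>0$, both $H-y/A=\bar h-(1/A-h)y$ and $d_1-yd_0$ lie in the open lower half-plane, so their quotient is not in $(-\infty,0]$. The case $\im y<0$ is symmetric. At $y=-R(x_1)$ both are positive.

It remains to treat $y=R_2$. If $K=N_2=0$ and $y\ne0$, then $x$ is a root of $x-A(\bar hd_0+hd_1)$. This concave quadratic vanishes at $1$ with slope $a+ch-p>0$, so again $(1,1)$ is the only solution with $|x|\le1$. Now follow the continuous positive root of $K(x,\cdot)$, $x\in[x_2,1]$, that leads from $(x_2,R_2)$ to $(1,y_1)$. Neither $N_1$ nor $N_2$ vanishes on this path, and $N_1/(AN_2)=\bar h$ at its end. Hence $S(R_2)>0$.

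(c) \emph{Step 1: the smaller root in $x$.} Write $N=B_0(y)+B_1(y)x$, where $B_0=\bar fay+fb$ and $B_1=\bar f\bar ay+f\bar b$. Then $-K=\alpha_2x^2+\alpha_1x+\alpha_0$ with
\[
\alpha_2=pHB_1,\qquad\alpha_1=H(\bar pB_1+pB_0)-y,\qquad\alpha_0=\bar pHB_0 .
\]
Let $\Sigma$ be the closed set of $y\in\mathbb C$ for which $\alpha_1^2=4t\alpha_0\alpha_2$ for some $t\in[0,1]$. Outside $\Sigma$, using the principal square root,
\[
X(y)=\frac{-2\alpha_0}{\alpha_1\big(1+\sqrt{1-4\alpha_0\alpha_2/\alpha_1^2}\big)}
\]
is analytic. It is a simple root of $K(\cdot,y)$, of strictly smaller modulus than any other root.

We claim that $\Sigma\subset[0,\infty)$. For $y>0$ let
\[
\chi(y)=\frac{-\alpha_1}{2\sqrt{\alpha_0\alpha_2}}=\frac{y/H-\bar pB_1-pB_0}{2\sqrt{p\bar pB_0B_1}} .
\]
As with $\psi$, its upper limits at $0$ and $\infty$ are at most $-1$, and $\chi(1)>1$ because $p\ne\mu$. So for $0<t<1$, the polynomial $\alpha_1^2-4t\alpha_0\alpha_2$ has four distinct positive roots. It has degree at most four and is nonzero at $y=1$ for all $t\in[0,1]$, so it has no other roots. Hurwitz's theorem covers $t=0$ and $t=1$, and the claim follows.

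Next, the closed segment between $1$ and $R_2$ avoids $\Sigma$. On $x,y>0$, the function $\Phi=AHN/(xy)$ is convex in $(\log x,\log y)$, and $K=0$ means $\Phi=1$. At $(1,1)$ we have $\Phi_x=p-\mu<0$, so the infimum of $\Phi$ is below $1$. At $(x_2,R_2)$ we have $\Phi=1$ and $\Phi_y=0$, so convexity forces $\Phi_x\ne0$. Thus $\min_x\Phi(x,y)<1$ for $y=1$ and $y=R_2$, and by convexity for all $y$ between them. Since $\Phi\to\infty$ as $x\to0$ or $x\to\infty$, for each such $y$ there are two distinct positive roots in $x$. Hence $y\notin\Sigma$.

Consequently $X$ is analytic near $\mathcal L$ and near
\[
\Omega=\{y\in\mathcal D\cup\mathcal L:\ |y|\ge1\}.
\]
For $0<x<x_2$ the polynomial $K(x,\cdot)$ has no positive root, so $X(R_2)=x_2$. The subset of $\mathcal L$ on which $X(y)=x(y)$ is closed, and it is open because $X$ is a simple root. Hence $X=x(\cdot)$ on all of $\mathcal L$. Also $X(1)=1$, because $\Phi_x(1,1)<0$. In particular $1\notin\mathcal L$.

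\emph{Step 2: regularity of $\mathcal L$.} At nonreal points the parametrization by $x$ is analytic, and it is regular because $R'\ne0$. At either real point, $K_y=0$ while $K_x$ and $K_{yy}$ are nonzero. So $X'=0$ and $X''\ne0$ there. We can thus write $X=x_j\pm\zeta^2$ in a local conformal coordinate $\zeta$ that is real on the real axis. Since $X$ is real on $\mathcal L$, the curve is locally the analytic arc $\zeta\in i\mathbb R$.

\emph{Step 3: continuation.} For $|y|=1$ and $y\ne1$, we have $|AHN|<1$ on $|x|=1$, so $|X(y)|<1$ by Rouch\'e's theorem. Also $|X|\le x_2$ on $\mathcal L$. By the maximum principle, $|X|\le1$ on $\Omega$, strictly in its interior. By (a), the formula
\[
g(y)=\frac{A\big(fU(x)N_2+\pi_0(1-y)\big)}{N_1}\bigg|_{x=X(y)}
\]
defines a function that is continuous on $\Omega\setminus\{1\}$ and analytic in the interior of $\Omega$. By (\ref{fe}), it agrees with the original $g$ where $|y|=1$. Morera's theorem gives an analytic extension to $\mathcal D\setminus\{1\}$.

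If $1\in\mathcal D$, then $X'(1)=(h-f)/(\mu-p)$, and so
\[
\frac{d}{dy}N_1(X(y),y)\Big|_{y=1}=-\frac{\mu(h_f-h)}{\mu-p}\ne0 .
\]
The numerator in the formula for $g$ is $O(|y-1|)$, because $U$ is bounded on the unit disc. The singularity at $1$ is therefore removable. On $\mathcal L$, equation (\ref{fe}) holds directly where $|y|\le1$ and by construction elsewhere.
\end{proof}

\subsubsection{Solution}
Let $\varphi$ be the conformal map of the unit disc onto $\mathcal D$ with $\varphi(0)=0$ and $\varphi'(0)>0$. For a smooth real function $v$ on $\mathcal L$ that is odd under complex conjugation, the Schwarz integral
\[
\mathcal S[v](\varphi(z))=\frac i{2\pi}\int_0^{2\pi}v\big(\varphi(e^{it})\big)\frac{e^{it}+z}{e^{it}-z}\,dt
\]
defines the unique function that is analytic in $\mathcal D$, continuous up to $\mathcal L$, zero at $0$, and has imaginary part $v$ on $\mathcal L$. It is smooth up to $\mathcal L$ and commutes with conjugation. By Lemma~\ref{kernel}, the principal argument of $S$ is smooth and odd. We may therefore define
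\begin{gather}
\Gamma=\mathcal S[\operatorname{Arg}S],\qquad
\omega(y)=-\frac{c\,(1-x)\,e^{\re\Gamma(y)}\,\im y}{|S(y)|\,|d_1(x)-yd_0(x)|^2}\bigg|_{x=x(y)},\nonumber\\
\Psi=e^{-\Gamma(y_0)}\Big(\frac1{\bar h}+\mathcal S[\omega](y_0)\Big).\label{Psi}
\end{gather}
The number $\Psi$ depends only on $a,c,p,h$ and $f$.

\begin{theorem}\label{th:rate}
Assume (\ref{primary}), $h<h_f$, $a,p>0$ and $0<f<1$. Then
\begin{equation}\label{ell}
\ell_f=\begin{cases}
\dfrac{a-p+(p-a\bar h)\Psi}{b\Psi-c},&f>h,\\[3mm]
\dfrac{fp+(p-a\bar h)(\bar h\Psi-1)}{\mu+b(\bar h\Psi-1)},&f<h.
\end{cases}
\end{equation}
At $f=h$, the value $\ell_f$ is the limit of either expression.
\end{theorem}

\begin{proof}
Let $f\ne h$. On $\mathcal L$, equation (\ref{fe}) reads $gS=fU(x)+\pi_0(1-y)/N_2$, and $U(x)$ is real. Since $d_1-d_0=c(1-x)$, taking imaginary parts gives
\[
\im(gS)=-\pi_0\,\frac{c(1-x)\im y}{|N_2|^2}.
\]
On $\mathcal L$ we also have $e^\Gamma=e^{\re\Gamma}S/|S|$, so $\im(ge^\Gamma)=\pi_0\omega$. The function $ge^\Gamma$ is analytic in $\mathcal D$, continuous up to $\mathcal L$, and equal to $\pi_0/\bar h$ at $0$. Hence $ge^\Gamma=\pi_0(1/\bar h+\mathcal S[\omega])$, and in particular
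\[
g(y_0)=\pi_0\Psi .
\]
The power series $g$ has nonnegative coefficients, so $\bar h\Psi\ge1$. Both denominators in (\ref{ell}) are therefore positive.

If $f>h$, then $y_0=1$ and $1-\rho=\pi_0\Psi$. Multiplying by $a$ and using (\ref{stat}) gives
\[
a-p+c\ell_f=\Psi\,(b\ell_f-p+a\bar h).
\]
If $f<h$, then $y_0=y_1<1$, and (\ref{fe}) at $(1,y_1)$ gives $\bar hg(y_1)=fU(1)+\pi_0$. Here $fU(1)=f\rho-\ell_f$. Multiplying by $a$ and using (\ref{stat}) gives
\[
fp-\mu\ell_f=(\bar h\Psi-1)(b\ell_f-p+a\bar h).
\]
Solving these two linear equations yields (\ref{ell}).

Finally, suppose the assumptions hold at $f=h$. They then hold for all nearby $f$, and the negative drifts in Lemmas~\ref{balance} and~\ref{sat} stay bounded away from zero. The tail bounds are thus uniform in $f$, so the stationary laws form a tight family. The transition probabilities are continuous in $f$, so every limit point as $f\to h$ is stationary for $f=h$. By uniqueness, $\ell_f$ is continuous there.
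\end{proof}

\section{Numerical Results}\label{numerical}

The numbers in this section are evaluations of the formulas above. The closure of $\Lambda$ has vertices $(0,0)$, $(0,sh)$, $(a\bar h,sh)$ and $(a+\kappa h,0)$. Table~\ref{num} gives them for three channel settings used in \cite{source}.

\begin{table}[h]
\centering
\caption{Exact stability regions for $\lambda_{\rm e}=0.8$.}\label{num}
\begin{tabular}{|cccc|c|c|c|}
\hline
$P_{\rm ps,pd}$&$P_{\rm ss,sd}$&$P_{\rm ps,ss}$&$P_{\rm ss,pd}$&$\kappa$&$(a\bar h,\ sh)$&$a+\kappa h$\\
\hline
0.2&0.2&0.1&0.1&$1/60$&$(0.16,\ 0.64)$&0.813\\
0.4&0.2&0.1&0.1&$3/35$&$(0.12,\ 0.64)$&0.669\\
1&0.1&0.3&0.2&$28/75$&$(0,\ 0.72)$&0.299\\
\hline
\end{tabular}
\end{table}

In the first setting, take $\lambda_{\rm p}=0.4$. The supremum of the stable secondary rates is $0.405$, whereas the outer bound of \cite{source} is $0.473$. By (\ref{threshold}) and (\ref{easy}), the threshold is $0.400$ for $f=0$ and only $0.315$ for $f=1$. Listening at every opportunity can thus be much worse than not cooperating at all.

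Our last example shows that the joint law of $Q$ and $E$ cannot be replaced by a product when $f$ is fixed. Take
\[
a=0.01,\quad c=0.001,\quad r=s=1,\quad p=0.005,\quad h=0.1,\quad f=0.5 .
\]
Then $\rho_f=10/21$ and $h_f=16/21>h$, and (\ref{old}) gives $\sigma_f^{(i)}>0.065$.

A direct estimate of $\ell_f$ is enough here. In the stationary saturated chain, let $E_t^-$ be the energy level after the departures of slot $t$. The mean of $E_t\mathbf 1\{Q_t>0\}$ is constant in $t$, which gives
\[
\ell_f=h\rho+\mathbb E\big[E_t^-\big(\mathbf 1\{Q_{t+1}>0\}-\mathbf 1\{Q_t>0\}\big)\big]\ge h\rho_f-b\,\mathbb E[E_t].
\]
The inequality holds because $\rho\ge\rho_f$ and a nonempty primary queue empties with probability at most $b$. A nonempty battery loses a packet with probability at least $f$. It is therefore dominated by a Bernoulli queue with arrival probability $h$ and service probability $f$, so $\mathbb E[E_t]\le h\bar h/(f-h)=0.225$. Hence $\ell_f>0.045$ and $\sigma_f<0.055$. The rate $\lambda_{\rm s}=0.06$ lies below the bound (\ref{old}) for $f=0.5$, yet by Theorem~\ref{th:fixed} it is unstable with this $f$ for every $\beta$.

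\section{Conclusions}\label{conc}

We have closed the gap between the bounds of \cite{source}. With Bernoulli arrivals, perfect sensing and unlimited storage, the stability region over all causal policies is the polygon (\ref{region}). It is achieved by the admission probability (\ref{fstar}) with any work-conserving scheduler. For a fixed admission probability, the region is given by Theorem~\ref{th:fixed} together with (\ref{easy}) and Theorem~\ref{th:rate}; we have not classified the points on the curve $\lambda_{\rm s}=s\sigma_f$. Finite batteries and multipacket reception are natural extensions that the present analysis does not cover.

\end{document}
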